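# The Volume of the Pareto-Optimal Set in Quasi-Concave Multi-Objective Optimization: Reduction to Two Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ continuous strictly quasi-concave objectives on a convex body in $\mathbb R^m$, $m\ge2$. The order of a Pareto-optimal point is the least number of objectives for which it is already Pareto-optimal. We prove, without differentiability or concavity, that the points of orders $3,\dots,m$ form a set of Lebesgue measure zero. Up to a null set, the Pareto-optimal set consists of its interior and of the arcs that solve the two-objective subproblems. When $n\le m$, these arcs carry all of its volume. They cannot be omitted, since one such arc can fill almost the whole domain. For $n\le m$ continuous quasi-concave objectives, only one of which is assumed strictly quasi-concave, almost every Pareto-optimal point is weakly Pareto-optimal for two objectives. If, in addition, all objectives but at most one are concave, the Pareto-optimal set is null.

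## 1. Introduction

This paper determines where the volume of a Pareto-optimal set lies. We first show that a minimal tangency of three or more families of convex level sets is flat almost everywhere. From this we deduce that, outside the interior of the Pareto-optimal set of a strictly quasi-concave problem, only pairs of objectives can produce volume.

Throughout, $X\subset\mathbb R^m$, $m\ge2$, is compact and convex with nonempty interior, $J=\{1,\dots,n\}$, $n\ge2$, and $f_i:X\to\mathbb R$, $i\in J$, are continuous. We maximize $F=(f_1,\dots,f_n)$. For nonempty $I\subset J$ put $F_I=(f_i)_{i\in I}$. We use three notions.

(a) A point $x\in X$ is *Pareto-optimal* if no $y\in X$ satisfies $F(y)\ge F(x)$ componentwise and $F(y)\ne F(x)$. These points form the set $\mathrm{Max}(X,F)$.

(b) A point $x\in X$ is *weakly Pareto-optimal* if no $y\in X$ satisfies $f_i(y)>f_i(x)$ for all $i$. These points form the compact set $\mathrm{WMax}(X,F)$.

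(c) The *order* of $x\in\mathrm{Max}(X,F)$ is the least cardinality of a set $I$ with $x\in\mathrm{Max}(X,F_I)$.

The topology of these sets has been studied extensively. Peleg [17] proved contractibility of the efficient set of a closed convex set, and a retraction theorem when the efficient set is closed. Connectedness and contractibility for quasi-concave objectives are treated in [20] and [3]. Slavov [19] considered concave objectives, one of them strictly quasi-concave, and showed that the Pareto-optimal set is homeomorphic to its image under $F$. Its topological dimension is therefore at most $n-1$.

The retraction asserted in [19] needs the additional hypothesis that $\mathrm{Max}(X,F)$ is closed. To see this, follow [2] and let $X$ be the convex hull of $p=(1,0,1)$ and the points $(\cos s,\sin s,0)$, $0\le s\le\pi/2$. For $F(x)=(x_1,x_2,-|x-p|^2)$, the points with $s>0$ are Pareto-optimal and the point with $s=0$ is not. From [19] we use only the mapping $\rho$ and the elementary property (P1) below.

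A second line of work describes the solution set through subproblems. For concave objectives, Lowe, Thisse, Ward and Wendell [11] expressed the weakly efficient set in this way, and Ward [21] showed that boundary points of the efficient set are efficient for at most $m$ objectives. For smooth strongly concave problems satisfying a rank condition, the Pareto-optimal set is a curved simplex whose faces solve the subproblems [6], [7], [10]. The points of order $k$ then make up the open faces of dimension $k-1$. For strictly quasi-concave objectives, Helly's theorem bounds the order by $m+1$.

These results do not tell us whether the low-dimensional parts of a quasi-concave Pareto-optimal set are negligible. Topological dimension does not control volume. Nor can one simply integrate over level sets, because even a foliation with analytic leaves can violate Fubini's principle [13].

Our aim is to:

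(1) prove that, for strictly quasi-concave objectives, the points of orders $3,\dots,m$ form a null set, and reduce the volume outside the interior to pairs of objectives (Theorem 1);

(2) obtain a version for $n\le m$ with only one strictly quasi-concave objective, covering the hypotheses of [19] (Theorem 2);

(3) show that order two is a true exception (Theorem 3).

In the language of the simplex, edges can have positive $m$-dimensional volume, whereas open faces of dimensions $2,\dots,m-1$ cannot. To our knowledge, this reduction is new.

The proof is guided by a fact from Mostow's rigidity theorem [15]: quasiconformal mappings are absolutely continuous in dimension at least two, although their one-dimensional counterparts can be singular [4]. Here the relevant dimension is the order minus one. We have no homeomorphism to work with, only order relations on a measurable set. We construct a substitute using Minty's change of variables [14] and McShane's extension formula [12], and control it by an inequality of Korn type. The example in Theorem 3 uses the sprouting of triangles behind the Perron tree [18]. It produces an ordered set of Nikodym type [16], from which objectives are obtained by a formula in the style of Afriat [1].

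## 2. General definitions and notions

We write $\operatorname{vol}$ for Lebesgue measure in the Euclidean space under consideration, and $B_r$ for its ball of radius $r$ about the origin. "Null" and "almost every" refer to this measure.

(a) A function $f$ is *quasi-concave* if $f(sx+(1-s)y)\ge\min\{f(x),f(y)\}$ for $x,y\in X$ and $0<s<1$. It is *strictly quasi-concave* if the inequality is strict whenever $x\ne y$. **From now on all objectives are continuous and quasi-concave.**

(b) For $x\in X$ put
$$U_i(x)=\{y\in X:f_i(y)\ge f_i(x)\},\qquad \rho_I(x)=\bigcap_{i\in I}U_i(x),\qquad \rho=\rho_J.$$
These mappings have closed graphs and compact convex values. The cone of *normals* of $f_i$ at $x$ is
$$N_i(x)=\{a\in\mathbb R^m:\langle a,y-x\rangle\ge0\text{ for all }y\in U_i(x)\}.$$

(c) A family of $k\ge2$ vectors is a *circuit* if its sum is zero and its span has dimension $k-1$. Every linear relation among the vectors of a circuit has equal coefficients.

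(d) A point $x\in\operatorname{int}X$ is *$I$-flat* if, for every circuit $(a_i)_{i\in I}$ with $a_i\in N_i(x)$, the set $\rho_I(x)$ contains a neighbourhood of $x$ in the affine space $x+\{a_i:i\in I\}^\perp$. The condition holds vacuously if there is no such circuit.

Two elementary properties will be used repeatedly.

**(P1)** If some $f_i$, $i\in I$, is strictly quasi-concave, then $x\in\mathrm{Max}(X,F_I)$ if and only if $\rho_I(x)=\{x\}$; compare [19, Lemma 2]. Indeed, if $y\in\rho_I(x)\setminus\{x\}$, then $(x+y)/2$ dominates $x$. If all $f_i$, $i\in I$, are strictly quasi-concave, the same midpoint shows that $\mathrm{Max}(X,F_I)=\mathrm{WMax}(X,F_I)$.

**(P2)** If vectors $a_i\in N_i(x)$, $i\in I$, form a circuit, then $\rho_I(x)\subset x+\{a_i:i\in I\}^\perp$, because nonnegative numbers with zero sum vanish. In particular $\rho_I(x)$ has empty interior, so $x\in\mathrm{WMax}(X,F_I)$.

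We also use Lebesgue's density theorem and three standard facts.

**(T1)** The Hardy–Littlewood maximal operator $\mathcal M$ is of weak type $(1,1)$ and bounded on $L^2$. For a Lipschitz map $w$ on $\mathbb R^d$,
$$|w(t)-w(t')|\le C_d|t-t'|\big(\mathcal M|\nabla w|(t)+\mathcal M|\nabla w|(t')\big);$$
see [8].

**(T2)** Projections of Borel sets are Lebesgue measurable [9].

**(T3)** For locally Lipschitz $f$ and measurable $Z\subset\mathbb R^m$, the coarea formula holds [5]:
$$\int_Z|\nabla f|=\int_{\mathbb R}\mathcal H^{m-1}(Z\cap\{f=c\})\,dc.$$

## 3. Main result

For $i<j$ put $\Gamma_{ij}=\mathrm{Max}(X,(f_i,f_j))$. If both objectives are strictly quasi-concave, then (P1) shows that $\Gamma_{ij}$ is a compact subset of $\mathrm{Max}(X,F)$ on which $f_i$ is injective. It is connected by [20], so it is an arc or a point.

**Theorem 1.** *Let $f_1,\dots,f_n$ be continuous and strictly quasi-concave on $X$.*

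*(i) For $3\le k\le m$, the Pareto-optimal points of order $k$ form a null set.*

*(ii) The set $\mathrm{Max}(X,F)$ is the union of its interior, the sets $\Gamma_{ij}$, and a null set. If $n\le m$, then*
$$\operatorname{vol}\mathrm{Max}(X,F)=\operatorname{vol}\bigcup_{i<j}\Gamma_{ij}.$$

The proof requires five lemmas, none of which uses strict quasi-concavity. The first is a routine statement about corners of level sets.

**Lemma 1.** *For almost every $x\in X$, each cone $N_i(x)$ is either $\{0\}$ or a ray.*

*Proof.* Take distinct vectors $\nu,\nu'$ from a countable dense subset of the unit sphere, and put $\varepsilon=|\nu-\nu'|/8$. Let $Z$ consist of the points $x$ for which $N_i(x)$ contains a vector within $\varepsilon$ of $\nu$ and a vector within $\varepsilon$ of $\nu'$. The exceptional points are covered by countably many such sets.

For $\xi=(\nu-\nu')/|\nu-\nu'|$ we have $\langle\nu,\xi\rangle=4\varepsilon=-\langle\nu',\xi\rangle$. Let $x,x'\in Z$ be distinct, with $f_i(x')\ge f_i(x)$. Then $\zeta=(x'-x)/|x'-x|$ satisfies $\langle\nu,\zeta\rangle\ge-\varepsilon$ and $\langle\nu',\zeta\rangle\ge-\varepsilon$. Hence $|\zeta\pm\xi|\ge3\varepsilon$. Thus $Z$ lies in a Lipschitz graph over $\xi^\perp$ and is null. ∎

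The next lemma is the analytic part of the argument. Its hypothesis $d\ge2$ is what distinguishes three objectives from two.

**Lemma 2.** *Let $a_1,\dots,a_{d+1}$ be a circuit spanning a Euclidean space $V$ of dimension $d\ge2$, and let $\Lambda\ge1$. For every sufficiently small $\varepsilon>0$ there is $\eta>0$ with the following property.*

*Let $K_-,K_+\subset V$ be closed, with $\operatorname{vol}(B_3\setminus K_\pm)<\eta$. Let $v:V\to V$ and $h:V\to\mathbb R$ be $\Lambda$-Lipschitz, and suppose that*

*(a) $|v|,|h|\le\Lambda\varepsilon^3$;*

*(b) almost everywhere, $|\partial_\xi(\langle a_i,v\rangle-h)|\le\Lambda\varepsilon|\xi|$ for all $i$ and all $\xi\perp a_i$;*

*(c) $|h(t)|\le\Lambda\max_\pm\operatorname{dist}(t\pm v(t),K_\pm)$ for all $t$.*

*Then there is $t$ such that $h(t)=0$ and, for both signs, $t\pm v(t)$ is a density point of $K_\pm$.*

*Proof.* Constants denoted by $C$ or implicit in $O(\cdot)$ depend only on the circuit and on $\Lambda$.

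*Step 1: averaging at a variable scale.* Put
$$s(t)=\max_{t'\in V}\big(\varepsilon^{-1}|h(t')|-\varepsilon|t-t'|\big).$$
The maximum exists because $h$ is bounded and continuous. The function $s$ is $\varepsilon$-Lipschitz, and $|h|\le\varepsilon s$. Fix a smooth probability density $\omega$ supported in $B_1$ and define
$$\tilde v(t)=\int v(t+s(t)u)\,\omega(u)\,du.$$
Then $\tilde v$ is Lipschitz, $|\tilde v|\le\Lambda\varepsilon^3$, and $|\tilde v-v|\le\Lambda s$.

For $|u|\le1$ the map $t\mapsto t+s(t)u$ is bi-Lipschitz. The chain rule and Fubini's theorem therefore give, almost everywhere,
$$\nabla\tilde v(t)=\int\nabla v(t+s(t)u)\,\omega(u)\,du+O(\varepsilon).$$
The corresponding average of $\nabla h$ is $O(\varepsilon)$ almost everywhere. Where $s(t)>0$, this follows by integration by parts in $u$, since $|h(t+s(t)u)|\le2\varepsilon s(t)$. On $\{s=0\}$ we have $h=0$, and hence $\nabla h=0$ almost everywhere. By (b),
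$$|\langle a_i,\nabla\tilde v\,\xi\rangle|\le C\varepsilon|\xi|\qquad(\xi\perp a_i)\tag{1}$$
almost everywhere.

*Step 2: the averaged map has small gradient.* Suppose a linear map $A$ of $V$ satisfies $\langle a_i,A\xi\rangle=0$ for all $i$ and all $\xi\perp a_i$. Then $A^Ta_i=\mu_ia_i$ for some numbers $\mu_i$. Summation gives $\sum\mu_ia_i=0$, so the $\mu_i$ are equal and $A$ is scalar.

Write $A^\circ=A-d^{-1}(\operatorname{tr}A)\mathrm{Id}$, and use the Hilbert–Schmidt norm. Seminorms with the same kernel on a finite-dimensional space are equivalent. Thus (1) yields $|(\nabla\tilde v)^\circ|\le C\varepsilon$.

Let $w=\chi\tilde v$, where $\chi$ is a fixed smooth cutoff equal to $1$ on $B_1$ and supported in $B_2$. Then $|(\nabla w)^\circ|\le C\varepsilon$. Plancherel's theorem gives $\int(\operatorname{div}w)^2\le\int|\nabla w|^2$, and consequently
$$\Big(1-\frac1d\Big)\int|\nabla w|^2\le\int|\nabla w|^2-\frac1d\int(\operatorname{div}w)^2=\int|(\nabla w)^\circ|^2\le C\varepsilon^2.\tag{2}$$
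Since $d\ge2$, (T1) provides a measurable $E\subset B_1$ with $\operatorname{vol}E\ge\frac12\operatorname{vol}B_1$ on which $\tilde v$ is $C\varepsilon$-Lipschitz.

Put $P_\pm(t)=t\pm\tilde v(t)$. For small $\varepsilon$ these maps send $E$ into $B_2$, and their restrictions to $E$ have $2$-Lipschitz inverses. Hence, for Borel sets $Z$,
$$\operatorname{vol}\big(E\cap P_\pm^{-1}(Z)\big)\le2^d\operatorname{vol}Z.\tag{3}$$

*Step 3: the averaging scale vanishes at a good point.* Let $Z_\pm$ consist of those $p\in B_2$ that are not density points of $K_\pm$ or satisfy
$$\mathcal M\mathbf 1_{B_3\setminus K_\pm}(p)>\varepsilon^{3d}.$$
By (T1), $\operatorname{vol}Z_\pm\le C\varepsilon^{-3d}\eta$. If $\eta$ is small, (3) gives a point $t\in E$ with $P_\pm(t)\notin Z_\pm$ for both signs.

Suppose $s(t)>0$, and let $t'$ attain the maximum defining $s(t)$. Then
$$|h(t')|=\varepsilon s(t)+\varepsilon^2|t-t'|>0.$$
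Put $r=|h(t')|/\Lambda$. By (c), for one of the signs, the open ball of radius $r$ about $t'\pm v(t')$ misses $K_\pm$. This ball lies in $B_3$, because $|t-t'|\le\Lambda\varepsilon$ and $r\le\varepsilon^3$. The distance from its centre to $P_\pm(t)$ is at most
$$(1+\Lambda)|t-t'|+\Lambda s(t)\le C\varepsilon^{-2}r.$$
It follows that $\mathcal M\mathbf 1_{B_3\setminus K_\pm}(P_\pm(t))\ge(\varepsilon^2/C)^d>\varepsilon^{3d}$ for small $\varepsilon$, a contradiction.

Therefore $s(t)=0$. This gives $h(t)=0$ and $\tilde v(t)=v(t)$, and $t$ is the required point. ∎

We now apply Lemma 2 to two parallel slices of a set of positive volume. The resulting statement involves no convexity.

**Lemma 3.** *Let $a_1,\dots,a_k$ be a circuit in $\mathbb R^m$, where $3\le k\le m$. Let $V$ be its span and $b$ a unit vector orthogonal to $V$. The following holds for every sufficiently small $\varepsilon>0$.*

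*Let $K\subset\mathbb R^m$ be compact with positive volume, and let $g_1,\dots,g_k:K\to\mathbb R$ be continuous. Suppose that, for $x,x'\in K$,*
$$g_i(x')\ge g_i(x)\quad\Longrightarrow\quad\langle a_i,x'-x\rangle\ge-\varepsilon|x'-x|,\tag{4}$$
*and that no $x,x'\in K$ satisfy $g_i(x')>g_i(x)$ for all $i$. Then there are $x,x'\in K$ with*
$$g_i(x')=g_i(x)\ \text{ for all }i,\qquad x'-x\in V+(0,\infty)b.$$

*Proof.* The constant $\Lambda$ obtained below depends only on the circuit. Take $\varepsilon$ small in terms of the circuit, let $\eta$ be given by Lemma 2, and put $e=\varepsilon^2b$.

The statement is invariant under translations and dilations of $K$. After enlarging $K$ about a density point, we may assume that it misses an arbitrarily small part of the ball of radius $5$ about the origin. By Fubini's theorem, after a further translation by a vector in the unit ball of $V^\perp$, both slices
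$$K_-=K\cap V,\qquad K_+=(K-e)\cap V$$
are nonempty and satisfy $\operatorname{vol}(B_3\setminus K_\pm)<\eta$ in $V$. Define
$$D=\{(t,v)\in V\times V:t-v\in K_-,\ t+v\in K_+\},$$
$$\Delta_i(t,v)=g_i(t+v+e)-g_i(t-v)\qquad((t,v)\in D).$$

*Step 1: Lipschitz functions that detect the sign of $\Delta_i$.* Introduce the norm
$$\|(t,v)\|_i=|\langle a_i,t\rangle|+\varepsilon|t|+\varepsilon|v|.$$
Suppose $\Delta_i(t,v)\le0\le\Delta_i(t',v')$. Then at least one of
$$g_i(t-v)\ge g_i(t'-v'),\qquad g_i(t'+v'+e)\ge g_i(t+v+e)$$
holds. In either case (4) gives
$$\langle a_i,v-v'\rangle\le\|(t-t',v-v')\|_i.\tag{5}$$
Put $\beta(v)=\varepsilon(|v|+\varepsilon^2)$. Applying (4) to $t-v$ and $t+v+e$, we also obtain
$$\Delta_i(t,v)\le0\Rightarrow\langle a_i,v\rangle\le\beta(v),\qquad
\Delta_i(t,v)\ge0\Rightarrow\langle a_i,v\rangle\ge-\beta(v).\tag{6}$$

For $(t,v)\in V\times V$, let $\psi_i(t,v)$ be the truncation to $[-\beta(v),\beta(v)]$ of
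$$\sup\big\{\langle a_i,v'\rangle-\|(t-t',v-v')\|_i:\ (t',v')\in D,\ \Delta_i(t',v')\le0\big\},$$
where $\sup\emptyset=-\infty$. The function $\psi_i$ is $1$-Lipschitz for $\|\cdot\|_i$. By (5) and (6), it is at least $\langle a_i,v\rangle$ where $\Delta_i\le0$, and at most $\langle a_i,v\rangle$ where $\Delta_i\ge0$. Hence $\varphi_i(t,v)=\langle a_i,v\rangle-\psi_i(t,v)$ satisfies, on $D$,
$$\varphi_i>0\Rightarrow\Delta_i>0,\qquad\varphi_i<0\Rightarrow\Delta_i<0.\tag{7}$$

*Step 2: making these functions equal.* For fixed $t$ consider the equations
$$\langle a_i,v\rangle-h=\psi_i(t,v),\qquad i=1,\dots,k,\tag{8}$$
for $(v,h)\in V\times\mathbb R$. Since the $a_i$ form a circuit, the left side is a linear isomorphism onto $\mathbb R^k$. Each right side is $\varepsilon$-Lipschitz in $v$. The contraction principle gives a unique solution $(v(t),h(t))$, and this solution is $\Lambda$-Lipschitz in $t$.

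We verify the hypotheses of Lemma 2, enlarging $\Lambda$ as necessary. Condition (a) follows from (8) and $|\psi_i|\le\beta$.

If $\xi\perp a_i$, replacing $t$ by $t+\xi$ changes $\psi_i(t,v(t))$ by at most $\varepsilon|\xi|+\varepsilon|v(t+\xi)-v(t)|$. Together with (8), this gives (b).

For (c), put $\delta=\max_\pm\operatorname{dist}(t\pm v(t),K_\pm)$. There is $(t',v')\in D$ with $|t'-t|\le\delta$ and $|v'-v(t)|\le\delta$. Hence $|\varphi_i(t',v')-h(t)|\le\Lambda\delta$ for all $i$. If $|h(t)|>\Lambda\delta$, then by (7) the numbers $\Delta_i(t',v')$ are all positive or all negative. This is excluded by hypothesis, so (c) holds.

*Step 3: equality of the values.* Let $t$ be given by Lemma 2, and write $v=v(t)$. Then $(t,v)\in D$ and $\varphi_i(t,v)=0$ for all $i$. Moreover, the set $\{\xi:(t,v+\xi)\in D\}$ has density one at the origin.

This set therefore meets each of the nonempty open cones $\{\xi:\pm\langle a_i,\xi\rangle>\varepsilon|\xi|\}$ arbitrarily close to the origin. On these cones $\pm\varphi_i(t,v+\xi)>0$. By (7) and continuity, $\Delta_i(t,v)=0$. The points $x=t-v$ and $x'=t+v+e$ have the required properties. ∎

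**Lemma 4.** *Almost every point of $\operatorname{int}X$ is $I$-flat in each of the following cases:*

*(a) $|I|\ge3$;*

*(b) $|I|=2$ and one of the two objectives is concave.*

*Proof.* By (P2) and the supporting hyperplane theorem, $x$ fails to be $I$-flat exactly when it has a *witness* $(a,b)$. This consists of a circuit $a=(a_i)_{i\in I}$ with $a_i\in N_i(x)$, and a unit vector $b$ orthogonal to all $a_i$, such that
$$\langle b,y-x\rangle\le0\qquad(y\in\rho_I(x)).\tag{9}$$
The functions $\min_{y\in U_i(x)}\langle a_i,y-x\rangle$ and $\max_{y\in\rho_I(x)}\langle b,y-x\rangle$ are semicontinuous. Thus the triples $(x,a,b)$ form a Borel set. By (T2), the points with a witness in a prescribed open set form a measurable set.

(a) Consider any circuit $a$ indexed by $I$, with span $V$, and any unit vector $b\perp V$. Such a pair exists only if $|I|\le m$. Choose $\varepsilon<1/2$ admissible in Lemma 3, and so small that
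$$|\langle a_i,\xi\rangle|\le\varepsilon|\xi|\ \text{ for all }i\in I
\quad\Longrightarrow\quad|\operatorname{proj}_V\xi|\le|\xi|/2.\tag{10}$$
Associate with $(a,b)$ the neighbourhood in which each vector moves by less than $\varepsilon$. Countably many of these neighbourhoods cover all such pairs.

If the assertion fails, there is therefore a compact $K$ of positive volume whose points $x$ have witnesses $(a(x),b(x))$ in the neighbourhood of a single pair $(a,b)$. The functions $g_i=f_i|_K$ satisfy (4), and (P2) gives the remaining hypothesis of Lemma 3.

We obtain $x,x'\in K$ with $F_I(x)=F_I(x')$ and $\xi=x'-x\in V+(0,\infty)b$. Since $x'\in\rho_I(x)$, (P2) gives $\langle a_i(x),\xi\rangle=0$ for $i\in I$. By (10), $\langle b,\xi\rangle\ge|\xi|/2$. Hence $\langle b(x),\xi\rangle>0$, contrary to (9).

(b) Let $I=\{1,2\}$, with $f_1$ concave. The non-flat points that maximize $f_1$ lie on the boundary of the convex set of maximizers, which is null. Let $Z$ be the set of the other non-flat points.

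Suppose $x,x'\in Z$ and $f_1(x)=f_1(x')=c$. If $f_2(x')>f_2(x)$, a small move from $x'$ towards a maximizer of $f_1$ gives a point better than $x$ in both objectives. This contradicts (P2). By symmetry, $f_2(x)=f_2(x')$.

Thus all points of $Z\cap\{f_1=c\}$ have the same convex set $\rho_I(x)$, of dimension at most $m-1$. If its dimension equals $m-1$, they lie on its relative boundary. In either case $\mathcal H^{m-1}(Z\cap\{f_1=c\})=0$. The function $f_1$ is locally Lipschitz in $\operatorname{int}X$, and $\nabla f_1\ne0$ almost everywhere on $Z$. By (T3), $Z$ is null. ∎

**Lemma 5.** *Let $x\in\operatorname{int}X$ and $\rho(x)=\{x\}$. Suppose that each $N_i(x)$ is $\{0\}$ or a ray, and that $x$ is $I$-flat whenever $|I|\ge2$. Then the normals at $x$ positively span $\mathbb R^m$. In particular, $n\ge m+1$.*

*Proof.* Let $J_0$ be the set of indices for which $N_i(x)$ is a ray, and let $\nu_i$ be its unit vector. Let $I_0$ be the union of the supports of all relations $\sum_{i\in J_0}c_i\nu_i=0$ with $c_i\ge0$. By adding relations we obtain one with support exactly $I_0$. Hence the $\nu_i$, $i\in I_0$, positively span their linear span. It suffices to show that $T=\{\nu_i:i\in I_0\}^\perp$ is zero.

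Suppose $T\ne\{0\}$. There is a nonzero $\xi\in T$ with $\langle\nu_i,\xi\rangle>0$ for all $i\in J_0\setminus I_0$. Otherwise, by Gordan's theorem, a nontrivial nonnegative combination of these $\nu_i$ would lie in $T^\perp$. This would give a nonnegative relation whose support is not contained in $I_0$.

We claim that $x+s\xi\in U_i(x)$ for every $i$ and all small $s>0$.

- If $i\notin J_0$, then $x$ is interior to $U_i(x)$.
- If $i\in J_0\setminus I_0$, the convex cone generated by $U_i(x)-x$ has closure $\{\langle\nu_i,\cdot\rangle\ge0\}$, so it contains $\xi$.
- If $i\in I_0$, then $i$ occurs in a nonnegative relation of minimal nonempty support, since every nonnegative relation is a sum of such relations. The terms of this relation form a circuit orthogonal to $\xi$, and flatness applies.

The claim contradicts $\rho(x)=\{x\}$. ∎

**Proof of Theorem 1.** Remove from $X$ its boundary and the null sets of Lemmas 1 and 4(a). Let $x$ be a remaining Pareto-optimal point that belongs to no $\Gamma_{ij}$.

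By (P1) and (P2), no two normals at $x$ form a circuit. Thus $x$ is also $I$-flat for $|I|=2$. By Lemma 5, the normals at $x$ positively span $\mathbb R^m$.

For $n\le m$ this is impossible, which proves the volume formula. Applying this conclusion to every subproblem with $k$ objectives, $3\le k\le m$, proves (i).

It remains to show, for arbitrary $n$, that $x$ is interior to $\mathrm{Max}(X,F)$. By strict quasi-concavity, no point $x'$ is interior to $U_i(x')$, so $N_i(x')$ always contains a unit vector. The point $x$ maximizes none of the $f_i$, since it belongs to no $\Gamma_{ij}$. Hence $U_i(x)$ is the closure of $\{f_i>f_i(x)\}$.

It follows that every limit of unit vectors from $N_i(x')$, as $x'\to x$, belongs to $N_i(x)$. It is therefore the unique unit normal of $f_i$ at $x$. Positive spanning of $\mathbb R^m$ is preserved by small perturbations. So the normals at every $x'$ near $x$ positively span $\mathbb R^m$, which gives $\rho(x')=\{x'\}$. ∎

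The same lemmas apply when, as in [19], only one objective is strictly quasi-concave.

**Theorem 2.** *Let $n\le m$, let $f_1,\dots,f_n$ be continuous and quasi-concave, and let one of them be strictly quasi-concave. Then almost every point of $\mathrm{Max}(X,F)$ is weakly Pareto-optimal for some two objectives. If, in addition, all objectives but at most one are concave, then $\mathrm{Max}(X,F)$ is null.*

*Proof.* By (P1) and Lemmas 1, 4(a) and 5, almost every Pareto-optimal point fails to be $I$-flat for some pair $I$. Such a point has a circuit of normals indexed by $I$, and (P2) gives the first assertion. Under the additional hypothesis, every pair contains a concave objective. Lemma 4(b) then gives the second assertion. ∎

Points of order $m+1$ can have positive volume. For example, if $p_1,\dots,p_{m+1}\in X$ are the vertices of a simplex, the objectives $-|x-p_i|^2$ have this simplex as their Pareto-optimal set. We finish by showing that order two must also be excluded from Theorem 1(i).

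**Theorem 3.** *For every $\alpha>0$ there are continuous strictly quasi-concave functions $f_1,f_2$ on $X$ such that $\operatorname{vol}(X\setminus\Gamma_{12})<\alpha$.*

The geometric part of the proof is the following lemma.

**Lemma 6.** *For every $\alpha>0$ there exist a nonempty compact $K\subset X$ with $\operatorname{vol}(X\setminus K)<\alpha$, a continuous injection $\tau:K\to\mathbb R$, a nondecreasing function $\sigma:(0,\infty)\to(0,1]$, and affine functions $\ell_p$, $p\in K$, with uniformly bounded gradients, such that $\ell_p(p)=0$ and*
$$\operatorname{sign}(\tau(q)-\tau(p))\,\ell_p(q)\ge\sigma(|q-p|)\qquad(p,q\in K,\ p\ne q).\tag{11}$$

*Proof.* Use coordinates $(y,z)\in\mathbb R^{m-1}\times\mathbb R$. After a similarity, $X\subset S_0\times(0,1)$ for a simplex $S_0$. Constants $C$ depend only on $S_0$.

*Wedges.* A *wedge* is a triple $(S,u,u')$. Here $S\subset S_0$ is a homothetic copy of $S_0$ with ratio $L>0$, and $u,u'$ are affine functions with $u'-u=c\lambda$, where $c>0$ and $\lambda$ is a barycentric coordinate of $S$.

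The *trace* of the wedge consists of the points with $y\in S_0$ and $z$ between $u(y)$ and $u'(y)$. The part of the trace over $S$ is the *body*, of volume $c\operatorname{vol}(S)/m$. The rest is the *waste*.

A *chain* is a finite sequence of wedges in which the second function of each is the first function of the next, beginning with $0$ and ending with $1$. The partial sums of the barycentric coordinates of $S_0$ give an initial chain without waste. We refine wedges in two ways.

*Slicing* keeps $S$ and divides $u'-u$ into equal increments.

*Sprouting*, with $0<\delta\le1/4$, replaces $S$ by $S'=S\cap\{\lambda\ge\delta\}$. In the barycentric coordinates of $S'$ we have $\lambda=\lambda'_0+\delta\sum_{l=1}^{m-1}\lambda'_l$. We replace the wedge by wedges over $S'$ with the successive increments
$$c\lambda'_0/2,\quad c\delta\lambda'_1,\ \dots,\ c\delta\lambda'_{m-1},\quad c\lambda'_0/2.$$
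Each new function has the form
$$\frac{u+u'}2+\frac{c\delta}2\sum_{l=1}^{m-1}\pm\lambda'_l.\tag{12}$$

In both operations the new bodies lie in the old body and have disjoint interiors. Slicing does not increase $c/L$, and sprouting multiplies it by at most $2/3$. The barycentric coordinates of $S$ are bounded in absolute value by $1/L$ on $S_0$. Summing the deviations in (12), we find:

($*$) Every function of every descendant of a wedge is, uniformly on $S_0$, within $mc/L$ of a convex combination of $u$ and $u'$.

*The stages.* At stage $j\ge1$, let $E_j$ be the set of points over $S_0$ within vertical distance $\eta_j$ of a graph of the current chain. Choose $\eta_j>0$ so that $\operatorname{vol}E_j<2^{-j-2}\alpha$. Slice until $mc/L<\eta_j/2$ for every wedge. Then perform $r_j\ge4$ rounds of sprouting of all wedges, with $\delta=1/r_j$.

We claim that the waste of the resulting chain, outside $E_j$ and the previous waste, has volume at most $C/r_j$. Take a point $(y,z)$ in this part of the waste of a resulting wedge. Let $S^*$ be the base of its ancestor at the start of the stage. By ($*$), $y\in S^*$.

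In the line of descent there is therefore a sprouting of a wedge $Q=(S,u,u')$ such that $(y,z)$ is in the waste of the child but not in the waste of $Q$. Bases shrink by a factor of at most $4$ during the stage, so $|\lambda'_l|\le4$ on $S^*$.

If $|\lambda(y)|\ge4m\delta$, then (12) places $(y,z)$ in the trace of $Q$, and hence in its body. It follows that $y\in S'$, a contradiction. Thus $|\lambda(y)|<4m\delta$, and (12) gives $|z-u(y)|\le4m\delta c$. The points over $S^*$ satisfying these two inequalities occupy at most $C\delta^2$ times the volume of the body of $Q$. Summing over the wedges and the $r_j$ rounds proves the claim.

Choose $r_j$ with $\sum C/r_j<\alpha/4$. There is a nonempty compact $K\subset X$, with $\operatorname{vol}(X\setminus K)<\alpha$, that avoids all $E_j$ and the waste at the end of every stage.

*The order.* Consider the chain at the start of stage $j$, with $n_j$ wedges. A point $p\in K$ lies on none of its graphs. It cannot lie below one graph and above the next, since it would then belong to the waste. So it lies above an initial segment of the graphs and below all the others. It belongs to the body of the wedge at the transition. The index $i_j(p)$ of this wedge is locally constant on $K$.

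By ($*$), all slopes are uniformly bounded. Since $c\le L\to0$, the diameters of the bodies tend uniformly to zero. The graphs of each chain form a subsequence of those of the next, so the indices order $K$ consistently. Hence
$$\tau(p)=\sum_{j\ge1}2^{-j}\,i_j(p)/n_j$$
is continuous and injective.

Let $u_p$ be a limit point of the first functions of the wedges containing $p$, and put $\ell_p(y,z)=z-u_p(y)$. Then $\ell_p(p)=0$. Given $r>0$, choose $j$ so that all bodies at the start of stage $j$ have diameter less than $r$. If $|q-p|\ge r$ and $\tau(q)>\tau(p)$, then $q$ lies more than $\eta_j$ above both graphs of the wedge containing $p$. By ($*$), $\ell_p(q)\ge\eta_j/2$. The case $\tau(q)<\tau(p)$ is symmetric. This proves (11). ∎

**Proof of Theorem 3.** Take the objects of Lemma 6 and put
$$\kappa(x)=(\operatorname{diam}X)^{-2}\int_0^{|x|}s\,\sigma(s)\,ds.$$
This function is strictly convex and vanishes only at the origin. For $p,q\in K$ we have $2\kappa(q-p)\le|\ell_p(q)|$ and $|\ell_p(q)|+\kappa(q-p)\le A|q-p|$, for some constant $A$.

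Since $\tau$ and $\tau^{-1}$ are uniformly continuous, there is a continuous strictly increasing $\theta:\mathbb R\to\mathbb R$, with $\theta(0)=0$, such that for $p,q\in K$,
$$\theta(\kappa(q-p))\ge|\tau(q)-\tau(p)|,\qquad
\theta(-A|q-p|)\ge-|\tau(q)-\tau(p)|.\tag{13}$$
Define
$$f_\pm(x)=\inf_{p\in K}\Big[\pm\tau(p)+\theta\big(\pm\ell_p(x)-\kappa(x-p)\big)\Big].$$
These functions are continuous, by equicontinuity.

They are also strictly quasi-concave. Indeed, fix a nontrivial convex combination of two distinct points. At this combination, the argument of $\theta$ exceeds the smaller of its two endpoint values by a positive amount, uniformly in $p\in K$. The arguments stay in a compact interval, so a uniform positive excess remains after applying $\theta$.

By (11) and (13), every term defining $f_\pm(q)$, $q\in K$, is at least $\pm\tau(q)$. The term $p=q$ gives equality. Thus $f_\pm=\pm\tau$ on $K$.

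Finally, suppose $f_\pm(x)\ge f_\pm(q)$ for both signs. The terms with $p=q$ give $\pm\ell_q(x)\ge\kappa(x-q)$, and therefore $x=q$. So every point of $K$ is Pareto-optimal for $(f_1,f_2)=(f_+,f_-)$. ∎

A strictly quasi-concave problem has at most $n$ points of order one. Theorems 1 and 3, together with the simplex example, therefore show that the orders that can carry positive volume in such problems are exactly $2$ and $m+1$.

## References

[1] Afriat S., *The construction of utility functions from expenditure data*, International Economic Review 8 (1967), 67–77.

[2] Arrow K., E. Barankin, D. Blackwell, *Admissible points of convex sets*, Contributions to the Theory of Games II, Princeton University Press, 1953, 87–91.

[3] Benoist J., *Contractibility of the efficient set in strictly quasiconcave vector maximization*, Journal of Optimization Theory and Applications 110 (2001), 325–336.

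[4] Beurling A., L. Ahlfors, *The boundary correspondence under quasiconformal mappings*, Acta Mathematica 96 (1956), 125–142.

[5] Evans L., R. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, 1992.

[6] Hamada N., K. Hayano, S. Ichiki, Y. Kabata, H. Teramoto, *Topology of Pareto sets of strongly convex problems*, arXiv:1904.03615.

[7] Hamada N., S. Ichiki, *Simpliciality of strongly convex problems*, arXiv:1912.09328.

[8] Heinonen J., *Lectures on Analysis on Metric Spaces*, Springer, 2001.

[9] Kechris A., *Classical Descriptive Set Theory*, Springer, 1995.

[10] Lovison A., F. Pecci, *Hierarchical stratification of Pareto sets*, arXiv:1407.1755.

[11] Lowe T., J.-F. Thisse, J. Ward, R. Wendell, *On efficient solutions to multiple objective mathematical programs*, Management Science 30 (1984), 1346–1349.

[12] McShane E., *Extension of range of functions*, Bulletin of the American Mathematical Society 40 (1934), 837–842.

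[13] Milnor J., *Fubini foiled: Katok's paradoxical example in measure theory*, Mathematical Intelligencer 19 (1997), no. 2, 30–32.

[14] Minty G., *Monotone (nonlinear) operators in Hilbert space*, Duke Mathematical Journal 29 (1962), 341–346.

[15] Mostow G., *Quasi-conformal mappings in n-space and the rigidity of hyperbolic space forms*, Publications Mathématiques de l'IHÉS 34 (1968), 53–104.

[16] Nikodym O., *Sur la mesure des ensembles plans dont tous les points sont rectilinéairement accessibles*, Fundamenta Mathematicae 10 (1927), 116–168.

[17] Peleg B., *Topological properties of the efficient point set*, Proceedings of the American Mathematical Society 35 (1972), 531–536.

[18] Perron O., *Über einen Satz von Besicovitsch*, Mathematische Zeitschrift 28 (1928), 383–386.

[19] Slavov Z., *The fixed point property in convex multi-objective optimization problem*, Acta Universitatis Apulensis 15 (2008), 405–414.

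[20] Warburton A., *Quasiconcave vector maximization: connectedness of the sets of Pareto-optimal and weak Pareto-optimal alternatives*, Journal of Optimization Theory and Applications 40 (1983), 537–557.

[21] Ward J., *Structure of efficient sets for convex objectives*, Mathematics of Operations Research 14 (1989), 249–257.
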